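# Optimally Lazy Validation for Byzantine-Tolerant Asynchronous SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeno++ protects asynchronous SGD from anonymous Byzantine workers by checking their messages against a lazily refreshed validation gradient. We determine how lazy the server can be. Consider an $L$-smooth Polyak–Łojasiewicz objective with condition number $\kappa$ and initial gap $\Delta$, and let a small constant fraction of the messages be honest. We reach error $\varepsilon$ with $O(\kappa\log(\Delta/\varepsilon))$ validation calls, and prove that this is optimal for every server that reads at most $2^{c\kappa}$ messages. With more messages, $O(\kappa\log\kappa)$ calls suffice independently of $\Delta$ and $\varepsilon$, while $\Omega(\kappa)$ remain necessary. For general smooth objectives, squared gradient norm $\varepsilon$ takes $\Theta(L\Delta/\varepsilon)$ calls, even with unlimited messages. The upper bounds allow unbounded staleness and unbounded gradients. They hold down to an error floor that depends on the validation noise only through its worst direction.

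## 1 Introduction

In asynchronous training, a parameter server proceeds without waiting for any particular worker. This is hard to secure when workers are anonymous and most of them may be Byzantine, because the server can neither keep reputations nor follow a majority. Zeno++ (Xie et al., 2020) gives the server a small validation set for this purpose. Validation is the one computation that is not distributed, so Zeno++ performs it only once every $k$ updates.

The main theorem of Xie et al. bounds the error under the Polyak–Łojasiewicz (PL) inequality by a geometrically decaying term plus a floor. It leaves three difficulties:

- **Progress.** The theorem counts accepted gradients, with no guarantee that any gradient is accepted.
- **Accuracy.** Its floor involves a global bound on the gradients and the total variance of the validation gradient. It shows no benefit from having workers.
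- **Laziness.** It does not say how few validation calls can suffice, or whether anonymous workers can save any.

We address these with two algorithms. Both reduce a buffer of messages to a short list, and use validation only to choose from the list. The lazier one rests on a simple observation. If every entry of a list is small, progress is certified without validation. Otherwise the adversary has spent an entry on a large vector, and has one fewer to use at finer scales.

Our contributions are:

- We prove convergence at the rate of gradient descent, counted in received messages, with an improved floor (Theorems 1 and 2).
- We reach the floor with a number of validation calls that depends on neither the initial gap nor the target error (Theorem 3). This is impossible without workers.
- We prove lower bounds for all randomized servers (Theorem 4). They match the number of calls in Theorems 1 and 2 up to constants, and in Theorem 3 up to a factor $\log\kappa$.

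## 2 Related Work

Most asynchronous defenses use worker identities and an honest majority of workers or updates (Damaskinos et al., 2018; Yang & Li, 2021; Dahan & Levy, 2024; Otsuka et al., 2026). Trusted data removes the majority requirement, as in the synchronous methods Zeno (Xie et al., 2019) and Bant (Molodtsov et al., 2025). Besides Zeno++, the closest results are the following.

- **Asynchronous validation.** The guarantee of AFLGuard (Fang et al., 2022) assumes strong convexity and a fresh validation gradient at every step. Its floor grows with the dimension.
- **Dimension-free floors.** Liu et al. (2023) obtain such a floor for synchronous, strongly convex training, validating at every step. In that setting, their dependence on the honest fraction and on worker noise is better than ours.
- **Oracle lower bounds.** Without workers, the PL and non-convex complexities are due to Yue et al. (2023) and Carmon et al. (2020). Vavasis (1993) and Ou et al. (2026) use hidden descent paths in fixed dimension. These bounds charge for every true gradient. Our server receives true gradients for free, each mixed with only a constant number of false ones.

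We borrow several ideas. Buffering appears in Yang & Li (2021). Choosing from a list with trusted data is due to Charikar et al. (2017), and our pairwise vote follows median-of-means tournaments (Lugosi & Mendelson, 2019). That canonical answers permit data reuse is a principle of replicable learning (Impagliazzo et al., 2022). Our lower bound chains geometrically rescaled blocks, as Yue et al. do, and its dyadic lifetimes resemble the pruning rule in Hazan & Seshadhri (2009). To our knowledge, Theorems 3 and 4 have no earlier counterpart.

## 3 Model

We minimize $F:\mathbb R^d\to\mathbb R$, starting from $x_0$ with $F(x_0)-F_*\le\Delta$, where $F_*=\inf F$. There are $m$ workers. As in Zeno++, an honest worker pulls the published model, computes a mini-batch gradient and pushes it. It starts again once that message is delivered.

The server splits its validation set into $M$ equal batches and reuses them throughout. Their gradients are $v_1(x),\dots,v_M(x)$, with average $\bar v(x)$. A *validation call* evaluates the losses and gradients of all batches at one point.

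**Definition 1 (Threat model).** Before each computation, an adversary decides whether the worker is honest for that computation. Byzantine workers send arbitrary vectors, arbitrarily often. The adversary knows $F$, the algorithm, all published models and all honest messages, and it controls all delays. It does not see the validation data. Messages carry no identity or time stamp.

| Notation | Description |
|---|---|
| $B,\ \alpha$ | Buffer size, fraction of honest messages |
| $V_w$ | Mean squared error of an honest message |
| $\nu$ | Directional mean squared error of a validation batch |
| $V_3$ | Squared error of $\bar v$ (may be $\infty$) |
| $\ell=\lfloor 2/\alpha\rfloor$ | List size |
| $r_0=\sqrt{8V_w},\ r=32\sqrt{\nu+V_w}$ | Radii used by the algorithms |
| $E=8r/\alpha$ | Accuracy of a vote |

## 4 Methodology

### 4.1 Voting

Both algorithms use two subroutines.

**List$(z)$.** Publish $z$ and read the next $B$ messages. Call a message *popular* if at least $\alpha B/2$ of these messages lie within $2r_0$ of it. In order of arrival, keep each popular message that is farther than $4r_0$ from all those already kept. Return the kept messages, or $\{0\}$ if there are none.

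**Vote$(z,\mathcal L)$.** Make one validation call at $z$, and give each $g\in\mathcal L$ the score
$$\max_{g'\in\mathcal L,\ \|g'-g\|>4r}\#\{i:\|v_i(z)-g'\|\le\|v_i(z)-g\|\},$$
where an empty maximum is $0$. Join entries at distance at most $4r$ by an edge. Take an entry of least score, and return the *first entry of its connected component*.

The last step makes the answer, with high probability, independent of the validation data. The adversary then learns nothing about that data from the published models.

**Algorithm 1.** For $t=0,\dots,T-1$:

1. Set $g=\mathrm{Vote}(x_t,\mathrm{List}(x_t))$.
2. Let $\hat g_t$ be the projection of $g$ onto the ball of radius $2\sqrt{V_3}$ around $\bar v(x_t)$.
3. Set $x_{t+1}=x_t-\hat g_t/L$.

### 4.2 Lazy Voting

The second algorithm builds a decision tree from worker messages alone, then validates along one branch. Normalize $L=1$, so that the PL constant is $\mu=1/\kappa$. Let $S$ be the least positive integer such that, with $A=6S\sqrt\kappa+2$,
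$$16(A+1)\sqrt\kappa\,e^{-S/(2\kappa)}\le1.\tag{1}$$
Then $S=O(\kappa\log2\kappa)$. Put $\tau=\sqrt{\mu\varepsilon}$ and $\eta=16(A+1)\sqrt\kappa\,\tau$.

**Plan$(j,x,\rho)$** requests lists from its caller and returns a tree.

1. If $\rho\le\eta$, return the leaf $x$. Otherwise, if $j=0$, request a list at $x$ and return the leaf $x$.
2. Grow a tree of depth $S$ from $x$. At each node $z$ of depth less than $S$, request and store a list. Create a child $z-g$ for each entry with $\|g\|\le3\sqrt\kappa\rho$.
3. Replace each node $x'$ of depth $S$ by $\mathrm{Plan}(j-1,x',\rho')$, where $\rho'=\rho/(8(A+1))$. Pass on the requests of these subcalls, deleting all entries of norm above $\rho/4$ from the answers.
4. If, during step 3, the answer at some point $z$ has no entry to delete, abandon the tree and return $\mathrm{Plan}(j,z,\rho/2)$. Otherwise return the completed tree.

**Algorithm 2.** Run $\mathrm{Plan}(\ell,x_0,\sqrt{2\Delta})$, answering its requests with List. Walk from the root to a leaf, choosing each child by Vote on the stored list. From that leaf, run $S$ steps of Algorithm 1 with $V_3=\infty$.

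## 5 Theoretical Guarantees

**Definition 2 (Smoothness).** $F$ is $L$-smooth if $\nabla F$ is $L$-Lipschitz.

**Definition 3 (PL inequality).** $F$ is $\mu$-PL if $2\mu(F(x)-F_*)\le\|\nabla F(x)\|^2$ for all $x$. We write $\kappa=L/\mu$.

### 5.1 Main Results

**Assumption 1 (Validation).** The batches are i.i.d., and independent of the workers' samples and the adversary's coins. For some $\nu>0$, all $x$ and all unit vectors $u$,
$$\mathbb E\langle u,v_i(x)-\nabla F(x)\rangle^2\le\nu.$$

**Assumption 2 (Workers).** Given the past, an honest computation started at $x$ returns $g$ with $\mathbb E\|g-\nabla F(x)\|^2\le V_w$. This bound includes any heterogeneity between workers.

**Assumption 3 (Honest traffic).** Every $B$ consecutive messages include at least $\alpha B$ honest ones, where $\alpha B$ is an integer.

Statements involving $V_3$ are made on the event $\sup_x\|\bar v(x)-\nabla F(x)\|^2\le V_3$. The variance assumption of Zeno++ implies this bound by Jensen's inequality. The choice $V_3=\infty$ is always allowed.

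We begin with PL objectives.

**Theorem 1.** Let $F$ be $L$-smooth and $\mu$-PL. After $BT$ messages and $T$ validation calls, Algorithm 1 satisfies
$$F(x_T)-F_*\le(1-1/\kappa)^T\Delta+\frac{9V}{2\mu}$$
in each of the following cases.

- **(a)** $V=V_3$, for every adversary and without Assumptions 1–3.
- **(b)** $V=\min\{V_3,E^2\}$, with probability at least $1-\delta$, provided that Assumptions 1–3 hold, $\alpha B\ge7m+32\log(2T/\delta)$ and $M\ge\log_2(2\ell T/\delta)$.

Here $E^2=2^{16}(\nu+V_w)/\alpha^2$.

**Remark 1 (Comparison with Zeno++).** Theorem 1 of Xie et al. bounds all squared gradient norms by $V_1$, and squared validation gradient norms below by $V_2\le V_1$. With step size $\gamma$, slack $\epsilon_Z\ge0$ and penalty $\rho\ge a\sqrt\gamma V_1/(2\mu V_2)$, its floor is at least $(\sqrt\gamma/a)(V_1/2+\epsilon_Z)$. By Cauchy–Schwarz, its test can accept a gradient only if $\rho\le\gamma(1+\epsilon_Z/V_2)$. That floor is therefore at least $V_1/(4\mu)$, half of what PL gives at every point. One may take $V_3\le4V_1$, so our floor is never larger by more than a constant factor, and it does not involve $V_1$ or $V_2$.

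**Remark 2 (The floor).** Suppose the validation set has $n$ i.i.d. examples, whose gradients have bias at most $\zeta$ and covariance at most $\sigma^2I$. Then $\nu\le\zeta^2+M\sigma^2/n$, whereas $V_3$ can be of order $d\sigma^2/n$. For constant $\alpha$, the floor is $\tilde O(\zeta^2+\sigma^2/n+V_w)/\mu$.

Without the PL inequality we obtain approximate stationarity.

**Theorem 2.** Let $F$ be $L$-smooth. In both cases of Theorem 1,
$$\frac1T\sum_{t<T}\|\nabla F(x_t)\|^2\le\frac{2L\Delta}{T}+9V.$$

Theorem 1 spends $O(\kappa\log(\Delta/\varepsilon))$ calls to reach an error $\varepsilon$ of at least twice its floor. Algorithm 2 removes the dependence on $\Delta/\varepsilon$.

**Theorem 3.** Let $F$ be $L$-smooth and $\mu$-PL, and let $E^2/\mu\le\varepsilon\le\Delta$. Put
$$T=(\ell+1)S=O\Big(\frac{\kappa\log2\kappa}{\alpha}\Big),\qquad N=\Big(2S\ell^S\log_2\frac{2\Delta}{\varepsilon}\Big)^{\ell}+S.$$
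Suppose that Assumptions 1–3 hold, $\alpha B\ge7m+32\log(2N/\delta)$ and $M\ge\log_2(2\ell T/\delta)$. With probability at least $1-\delta$, Algorithm 2 returns $x$ with $F(x)-F_*\le\varepsilon$. It uses at most $T$ validation calls and $BN$ messages.

The lower bounds hold even without noise or staleness.

**Theorem 4.** There are absolute constants $c,C,\ell_0>0$ with the following property. Suppose that validation calls return $F$ and $\nabla F$ exactly. Suppose also that messages arrive in groups of $\ell_0$, each containing the exact gradient at the published model. Consider a randomized server with no other access to $F$, which makes at most $T$ calls and succeeds with probability at least $1/2$ in every dimension and against every adversary.

- **(a)** Let $\kappa\ge C$ and $\varepsilon\le\Delta/2$. Reaching $F-F_*\le\varepsilon$ on $L$-smooth, $\mu$-PL functions requires $T\ge c\kappa$, however many messages are read.
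- **(b)** If at most $2^{c\kappa}$ messages are read, the same task requires $T\ge c\kappa\log(\Delta/\varepsilon)$.
- **(c)** Let $L\Delta/\varepsilon\ge C$. Reaching $\|\nabla F\|^2\le\varepsilon$ on $L$-smooth functions requires $T\ge cL\Delta/\varepsilon$, however many messages are read.

**Remark 3.** One honest and one Byzantine worker suffice for Theorem 4, and Assumption 3 holds there with $\alpha=1/(2\ell_0)$ and $B\ge4\ell_0$. By (b), a method that validates once every $k$ updates needs $\Omega(k\kappa\log(\Delta/\varepsilon))$ updates unless it reads exponentially many messages. Algorithm 2 is impractical for large $\kappa$, but (b) shows that an exponential dependence on $\kappa$ in its message count is unavoidable. These bounds concern workers that return gradients, as in Zeno++. They do not cover workers that run arbitrary programs.

## 6 Conclusion

We have strengthened the guarantee of Zeno++ and identified the limits of lazy validation. For a small constant honest fraction, anonymous workers can lower the error floor with few messages. They can also make the number of validation calls independent of the accuracy, but only with exponentially many messages. The factor $\log\kappa$ between Theorems 3 and 4(a) remains open, as does the optimal dependence on $\alpha$.

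# Appendix

## A Proofs

### A.1 Voting

**Lemma 1.** List returns at most $\ell$ entries. Suppose that Assumptions 2 and 3 hold and $\alpha B\ge7m+32\log(2N/\delta)$. With probability at least $1-\delta/2$, each of the first $N$ lists has an entry within $r$ of the true gradient.

*Proof.* Put $h=\alpha B$. The balls of radius $2r_0$ around kept messages are disjoint, and each contains at least $h/2$ messages. This bounds the size.

At most $m$ honest computations are pending at any time, so at least $h-m$ are started at the published point $z$. Given the past, each has error above $r_0$ with probability at most $1/8$. By Azuma–Hoeffding, at most a quarter of the first $h-m$ do, except with probability $e^{-(h-m)/32}\le\delta/(2N)$.

At most $m$ of these computations are undelivered when the buffer fills. Hence at least $\frac34(h-m)-m\ge h/2$ buffered messages are within $r_0$ of $\nabla F(z)$. They are all popular, so some kept message is within $5r_0\le r$ of $\nabla F(z)$. ∎

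Let $g^*$ be the first entry of a list that is within $r$ of $\nabla F(z)$. Call the first entry of its component *canonical*. The canonical entry does not depend on the validation data, and its error is at most $r+4r(\ell-1)\le E$.

**Lemma 2.** Fix $z$ and a list of at most $\ell$ entries for which $g^*$ exists. Under Assumption 1, Vote returns the canonical entry except with probability $\ell2^{-M}$.

*Proof.* For an entry $g$ with $\|g-g^*\|>4r$, put $u=(g-g^*)/\|g-g^*\|$. If $\langle u,v_i(z)-\nabla F(z)\rangle\le r$, then $\langle u,v_i(z)-g^*\rangle\le2r$, so $v_i(z)$ is strictly closer to $g^*$ than to $g$.

Each batch violates this condition with probability at most $\nu/r^2\le2^{-10}$. So at least $M/4$ batches violate it with probability at most $2^M2^{-10M/4}\le2^{-M}$. Outside these events, $g^*$ has score below $M/4$, and every such $g$ has score above $3M/4$. An entry of least score is therefore in the component of $g^*$. ∎

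*Proof of Theorems 1 and 2.* We first show that $\|\hat g_t-\nabla F(x_t)\|^2\le9V$. For $V=V_3$ this follows from the projection.

Suppose instead that $V=E^2\le V_3$. Consider the *ideal run*, which uses the same worker samples and adversary, but always steps along the canonical entry and stops if there is none. It is independent of the validation data. By Lemmas 1 and 2, with probability at least $1-\delta$ it completes $T$ steps, and Vote would return the canonical entry at each of them. These entries are within $E+\sqrt{V_3}\le2\sqrt{V_3}$ of $\bar v(x_t)$, so the projection leaves them unchanged. By induction the real run equals the ideal run, and its errors are at most $E$.

Smoothness gives the standard inequality
$$F(x_{t+1})\le F(x_t)-\frac{\|\nabla F(x_t)\|^2}{2L}+\frac{\|\hat g_t-\nabla F(x_t)\|^2}{2L}.\tag{2}$$
Summing proves Theorem 2. Applying the PL inequality and unrolling proves Theorem 1. ∎

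### A.2 Lazy Voting

*Proof of Theorem 3.* Note that $r\le E\le\tau$. Call a list *valid* if it has an entry within $r$ of the true gradient. By step 4, a call of Plan with index $j$ receives lists of at most $j$ entries. We prove two claims about $\mathrm{Plan}(j,x,\rho)$.

1. All its requests lie within $A\rho$ of $x$.
2. Suppose that $\|\nabla F(x)\|\le\rho$ and that all lists it receives are valid. Consider any walk that always chooses a stored entry within $\tau$ of the true gradient. This walk meets only valid lists, and in at most $jS$ steps it reaches a leaf with gradient norm at most $\eta$.

We use induction on $j$ and, for fixed $j$, on the number of halvings that bring $\rho$ down to $\eta$. Both claims are clear if $\rho\le\eta$. If $\rho>\eta$ and $j=0$, the list received is empty, so claim 2 is vacuous. Now let $\rho>\eta$ and $j\ge1$.

Before a restart, all requests are within $3S\sqrt\kappa\rho+A\rho'\le A\rho/2$ of $x$. The restarted call stays within $A\rho/2$ of one of these points. This proves claim 1.

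For claim 2, first suppose that there is a restart at $z$. Validity gives $\|\nabla F(z)\|\le\rho/4+r\le\rho/2$, so the induction hypothesis applies.

Suppose there is no restart. By (2), the PL inequality and $\|\nabla F\|^2\le2(F-F_*)$, the walk satisfies
$$\|\nabla F(z_t)\|\le\sqrt\kappa\big(e^{-t/(2\kappa)}\rho+\tau\big),\qquad t\le S.$$
The chosen entries thus have norm at most $3\sqrt\kappa\rho$, so the required children exist. By (1) and $\rho>\eta$, we have $\|\nabla F(z_S)\|\le\rho'$. By claim 1, the gradient at each request of the subcall at $z_S$ has norm at most $(A+1)\rho'=\rho/8$. An entry within $r$ of that gradient has norm at most $\rho/4$ and is not deleted. So this subcall receives valid lists, and claim 2 follows.

Each call makes at most $\Lambda=\log_2(2\Delta/\varepsilon)$ attempts. The maximum number of requests therefore obeys $N_0\le1$ and $N_j\le\Lambda\ell^S(S+N_{j-1})$. Algorithm 2 thus uses at most $N$ lists and $(\ell+1)S$ votes.

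As in A.1, with probability at least $1-\delta$ the real run equals the ideal run, all lists returned by List are valid, and all votes have error at most $\tau$. The leaf then has gap at most $\kappa\eta^2/2=128(A+1)^2\kappa\varepsilon$. By (1) and (2), the last $S$ steps reduce the gap to at most $\varepsilon/2+\kappa\tau^2/2=\varepsilon$. ∎

### A.3 Lower Bounds

We construct $2^K$ smooth functions with distinct minimizers, whose gradients take only $O(1)$ values at each point. Each function descends along a hidden track, indexed by a string, as a clock $y$ advances. Away from the track it has plateaus that rise with $y$. The plateaus merge on a dyadic schedule, so that only $O(1)$ of the walls between them matter at any point.

Notation is local to this subsection, and constants in $\lesssim$ and $O(\cdot)$ are absolute. Fix an even $K\ge12$ and put $Y=3K$.

**The schedule.** Let $\pi(j)$ be the largest power of two dividing $j$. Define
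$$\psi_j(t)=\min\{\pi(j),(j+3\pi(j)-t)_+\},\qquad\beta_0=0,\qquad\beta_j=\beta_{j-\pi(j)}+\psi_j.$$
The function $\psi_j$ falls to zero during $[j+2\pi(j),j+3\pi(j)]$. If $k=j-\pi(j)>0$, then $\pi(k)\ge2\pi(j)$, so $\psi_k$ starts falling only after $\psi_j$ has finished. Hence $\beta_j(t)=j$ for $t\le j$, and $\beta_j$ has slope $0$ or $-1$ between consecutive integers. Moreover,
$$\beta_j-\beta_{j-1}=\psi_j-\sum_{1\le2^i<\pi(j)}\psi_{j-2^i}.$$
The sum is less than $\pi(j)$ and vanishes for $t\ge j+\pi(j)$. So $\beta_j\ge\beta_{j-1}$, with equality for $t\ge j+3\pi(j)$.

Put $e_j=3\pi(j)+1$ for $1\le j<K$, $e_K=\infty$, and $\bar t=\min\{t,Y+1\}$. Set $b_{-1}=\infty$, $b_K=0$ and
$$b_j(y)=4\int_{y-1}^y(\bar t-\beta_j(\bar t))_+\,dt\qquad(0\le j<K),$$
$$c_j(y)=14\int_{y-1}^y\min\Big\{(\bar t-j)_+,\sqrt{(\bar t-j)_+},\sqrt{e_j}\Big\}\,dt\qquad(1\le j\le K).$$
The *age* of $j$ is $a_j=\min\{y,Y+2\}-j$. Call $j\in\{1,\dots,K\}$ *live* if $-1<a_j<e_j+1$. The definitions give the following facts, where second derivatives are understood almost everywhere.

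- **(S1)** $b_{j-1}\ge b_j$. If $j\ge1$ is not live, their values and first derivatives agree.
- **(S2)** For $0\le j<K$, we have $4(a_j-1)\le b_j\le8(a_j)_+$, $0\le b_j'\le8$ and $|b_j''|\le8$. If $y\ge j+1$, then $b_j\ge2$. If also $y\le Y+1$, then $b_j'\ge4$.
- **(S3)** For fixed $y$, the numbers $b_j'(y)$ take at most nine values. Indeed, the integrand has slope $0$, $1$ or $2$ on each of the two relevant unit intervals.
- **(S4)** $c_j=0$ for $y\le j$, and always $c_j\le28\sqrt K$. If $j$ is live and $a_j\ge2$, then $c_j\ge14\sqrt{a_j-1}$.
- **(S5)** For $t\ge1$, only $O(1)$ live indices satisfy $t\le a_j+2\le4t$. Indeed, those below $K$ have $\pi(j)>(t-4)/3$, so they are more than $(t-4)/3$ apart.

Finally, $|c_j'|+|c_j''|$ is $O((a_j+2)^{-1/2})$ for live $j$ and zero otherwise. Summing geometrically with (S5) gives, for live $j$,
$$\sum_{i\le j}(|c_i'|+|c_i''|)\lesssim(a_j+2)^{-1/2}.\tag{3}$$
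In particular, the sum over all $i$ is $O(1)$.

**The functions.** By a volume argument, we can assign to each binary string $w$ of length at most $K$ a vector $u_w\in\mathbb R^K$ of norm at most $2$, so that distinct strings of equal length get vectors at distance at least $1$.

The variables are $x=(x_1,\dots,x_K)\in(\mathbb R^K)^K$, the clock $y\in\mathbb R$, and an offset $o\ge0$. For $s\in\{0,1\}^K$ with prefixes $s|i$, put
$$p_i=c_i(y)u_{s|i},\qquad Q_j=1+o+\sum_{i=1}^j\|x_i-p_i\|^2.$$
Fix a smooth nondecreasing $\phi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty]$. Let $\chi=\int_0^\infty\phi(1/\lambda)\,d\lambda\in[\frac12,1]$ and $H(t)=\int_0^t\min\{1,u_+\}\,du$. Define
$$I_j=\int_{b_j}^{b_{j-1}}\phi(Q_j/\lambda)\,d\lambda,\qquad P=\sum_{j=0}^KI_j-\chi,$$
$$R=\sum_{i=1}^K\Big[H(\|x_i\|-2c_i)+\tfrac12\big(\|x_i\|-56\sqrt K\big)_+^2\Big].$$
Let $G(Y)=0$, and let $G'(y)$ equal $y-1$ for $y\le0$, $-1$ on $[0,Y-1]$, and $y-Y$ for $y\ge Y-1$. Our function is
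$$\Phi_s(x,y;o)=G+R+P.$$
Only $I_1,\dots,I_K$ depend on $s$. Since $\int_0^\infty\phi(Q/\lambda)\,d\lambda=\chi Q$ and $b_0\le8(Y+2)$,
$$\chi o\le P\le\min\{Q_K-1,\ b_0+o\},\qquad P=\chi o\ \text{ if }o\ge16(Y+2).\tag{4}$$
Thus $\Phi_s\ge0$, with equality at $y=Y$, $x=p$, $o=0$.

**Lemma 3 (Few gradients).** There is an absolute constant $\ell_0$ such that every point $(x,y,o)$ has a reference string $s^*\in\{0,1\}^K$ with these properties.

1. As $s$ varies, the gradient of $\Phi_s$ in $(x,y,o)$ takes at most $\ell_0$ values.
2. If $s$ first differs from $s^*$ at position $i$, then the first $i+2$ bits of $s$ determine the value and the gradient.
3. If $s\ne s^*$, then $\Phi_s>3K/2$.

*Proof.* For live $j$, call a string of length $j$ *inside* if $Q_j\le b_j$, *outside* if $Q_j\ge2b_{j-1}$, and *crossing* otherwise. Call it *near* if it is inside or crossing. As $j$ grows, $Q_j$ increases and $b_j$ decreases. So the live prefixes of $s$ are first inside, then crossing, then outside.

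For $j\ge1$, the terms $I_j$ that are inside or not live vanish together with their gradients. If $k$ is the first outside index, then $\sum_{j\ge k}I_j$ has the same value and gradient as $b_{k-1}(y)$. Hence the value and gradient of $\Phi_s$ are determined by the longest near prefix $w(s)$, which may be empty.

Each string has only $O(1)$ crossing prefixes. Indeed, if $i<j$ are both crossing, then
$$4(a_i-1)\le b_i<Q_i\le Q_j<2b_{j-1}\le16(a_j+1).$$
Thus $a_i+2<4(a_j+2)$, and (S5) applies.

For live $j$ with $a_j\ge2$, at most one string of length $j$ is near. Two such strings would give
$$c_j<2\sqrt{2b_{j-1}}\le2\sqrt{48(a_j-1)}<14\sqrt{a_j-1},$$
contradicting (S4). The near strings of these lengths are therefore prefixes of the longest one. Pad it with zeros to obtain $s^*$, taking all zeros if there is none.

Any other near string has length in $\{j_0+1,j_0+2,j_0+3\}$, where $j_0=\lfloor y\rfloor-2$. If $j_0\ge1$, then $j_0$ is live with age at least $2$, so this string agrees with $s^*$ up to position $j_0$. Consequently at most $14$ near strings fail to be prefixes of $s^*$, and they differ from it only in their last three bits. This gives $|w(s)|\le i+2$, which proves part 2.

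It also shows that there are $O(1)$ crossing strings in total. If $w(s)$ is not crossing, then the gradient of $\sum_{j\ge1}I_j$ is zero or is the gradient of some $b_{k-1}(y)$. With (S3), this proves part 1.

For part 3, let $\Phi_s\le3K/2$. Then $G(y)\le3K/2$, so $a_K\ge(K-1)/2$ and $b_{K-1}\ge2K-2$. If $s$ were outside, we would have $P\ge2K-3>3K/2$. So $s$ is near, and $s=s^*$. ∎

**Lemma 4 (Smoothness).** Let $(x,y)$ move along a line with velocity $\xi$, and let $o:\mathbb R\to[0,\infty)$ have a $\Gamma$-Lipschitz derivative. Then the derivative of $\Phi_s$ along this path is $C_1(\|\xi\|^2+\Gamma)$-Lipschitz, for an absolute constant $C_1\ge1$.

*Proof.* Rescale time so that $\|\xi\|^2+\Gamma=1$. All first derivatives are locally Lipschitz, so it suffices to bound second derivatives almost everywhere.

The term $G$ contributes $O(1)$. Since $H'(\|x_i\|-2c_i)\le\min\{1,\|x_i\|\}$, the $i$th summand of $R$ contributes $O(\|\xi_i\|^2+c_i'^2+|c_i''|)$. These sum to $O(1)$ by (3).

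Nonnegativity of $o$ gives $\dot o^2\le2o$. Hence
$$|\dot Q_j|\lesssim\sqrt{Q_j},\qquad|\ddot Q_j|\lesssim1+\sqrt{Q_j}\sum_{i\le j}|c_i''|.$$
For crossing $j$ we have $Q_j<16(a_j+1)$, so $|\ddot Q_j|\lesssim1$ by (3). The same bound holds for $j=0$.

Write $I_j=\Psi(Q_j,b_{j-1})-\Psi(Q_j,b_j)$, where $\Psi(Q,b)=\int_0^b\phi(Q/\lambda)\,d\lambda$ and $\Psi(Q,\infty)=\chi Q$. The function $\Psi$ is smooth for $Q>0$, homogeneous of degree one, and linear on each side of the cone $b\le Q\le2b$. Its first derivatives are therefore $O(1)$, and its second derivatives are $O(1/Q)$. So $|\ddot I_j|\lesssim1$ for $j=0$ and for the $O(1)$ crossing indices.

Two locally Lipschitz functions have equal derivatives almost everywhere on the set where they agree. Apply this to the first derivatives identified in the proof of Lemma 3. Almost everywhere, the remaining terms together contribute zero or a single $\ddot b_{k-1}$, which is $O(1)$. ∎

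**Lemma 5 (No false stationary points).** Let $D=\|\nabla_{(x,y)}\Phi_s\|$. There are absolute constants $C_2,D_0>0$ such that:

1. $\Phi_s\le C_2K(1+D^2)+o$ everywhere.
2. $\Phi_s\le C_2D^2+o$ whenever $D\le D_0$ and $o\le1/2$.

*Proof.* Define the nonnegative numbers
$$\theta_j=\int_{b_j}^{b_{j-1}}\phi'(Q_j/\lambda)\frac{d\lambda}\lambda\quad(0\le j\le K),\qquad\omega_j=\phi(Q_{j+1}/b_j)-\phi(Q_j/b_j)\quad(0\le j<K),$$
and let $\Theta=\sum_j\theta_j$. The difference $\phi(Q_j/b_j)-\phi(Q_j/b_{j-1})$ lies in $[0,2\theta_j]$. These differences and the $\omega_j$ telescope to $1$, so
$$1-2\Theta\le\sum_j\omega_j\le1.\tag{5}$$

We have $\nabla_{x_i}P=2(\sum_{j\ge i}\theta_j)(x_i-p_i)$. Also $\nabla_{x_i}R=\rho_ix_i/\|x_i\|$, where $\rho_i\ge0$ vanishes unless $\|x_i\|>2c_i\ge\|p_i\|$. These two vectors have nonnegative inner product, so
$$D^2\ge\|\nabla_xP\|^2+\sum_i\rho_i^2.$$
If $\Theta>0$ and $i_0$ is the least index with $\theta_{i_0}>0$, it follows that
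$$D\ge2\Theta\sqrt{Q_{i_0}-1-o}.\tag{6}$$
Next, $\partial_yP=\sum_j\omega_jb_j'-\sum_i\langle\nabla_{x_i}P,p_i'\rangle$ and $|\partial_yR|\le2\sum_i\rho_i|c_i'|$. With (3), this gives
$$\Big|G'(y)+\sum_j\omega_jb_j'\Big|\lesssim D.\tag{7}$$
The $i$th summand of $R$ is at most $56\sqrt K\rho_i^2$, and it is at most $\rho_i^2$ when $\rho_i<1$. Also $G\le YG'^2$, and $|G'|\le8+O(D)$ by (5) and (7). Together with (4), these bounds prove part 1.

For part 2, call $j$ *old* if $y\ge j+1$. If $j$ is not old, then $c_{j+1}=0$, so $\|x_{j+1}\|\le\rho_{j+1}$ because $D<1$. The map $Q\mapsto\phi(Q/b)$ is Lipschitz on $Q\ge1$, uniformly in $b$. Hence $\omega_j\lesssim\rho_{j+1}^2$, and the indices that are not old have total weight $O(D^2)$.

Suppose that some old $j$ has $\omega_j>0$. Then $Q_{j+1}>b_j\ge2$. Every $i$ with $\theta_i>0$ then has $Q_i>2$: for $i>j$ this follows from monotonicity, and for $i\le j$ from $Q_i>b_i\ge b_j$. So $\Theta\le D$ by (6), and the old indices have total weight $1-O(D)$ by (5).

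If $y\le Y+1$, then $G'\ge-1$ because $y\ge1$, and (S2) makes the left side of (7) at least $3-O(D)$. If $y>Y+1$, that side is at least $G'>1$. Both cases are impossible for small $D_0$.

Thus $\omega_j=0$ for all old $j$, and (7) gives $|G'|\lesssim D$. For small $D_0$ this forces $|y-Y|<1$, so $G=G'^2/2\lesssim D^2$. Every $j<K$ is now old, and $\Theta\ge1/2$ by (5). By (6),
$$b_{i_0}<Q_{i_0}\le1+o+D^2<2,$$
so $i_0=K$. Then $P\le o+D^2$ by (4), and $R\le D^2$. ∎

*Proof of Theorem 4.*

**Chaining.** Put $\delta_0=1/(2C_1)$ and $q=\sqrt{\delta_0/40}$. For strings $s^1,\dots,s^J$ and blocks $z=(z_1,\dots,z_J)$, define $F_0=0$ and
$$F_n(z)=q^{2n}\,\Phi_{s^n}\big(q^{-n}z_n;\ \delta_0q^{-2n}F_{n-1}(z)\big),\qquad F=\sum_{n=1}^JF_n.$$
Then $\min F=0$. Also $F_n(0)=q^{2n}(3K-\frac12)+\chi\delta_0F_{n-1}(0)$, so $F(0)$ is of order $K$.

Along a line with velocity $\xi$, let $\Gamma_n$ be the Lipschitz constant of the derivative of $F_n$. Lemma 4 gives $\Gamma_n\le C_1\|\xi_n\|^2+\Gamma_{n-1}/2$. Hence $\sum_n\Gamma_n\le2C_1\|\xi\|^2$, and $F$ is $2C_1$-smooth.

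**The PL inequality.** Let $D_n=\|\nabla_{z_n}F_n\|$. Since $\partial_o\Phi_s\ge0$, the vector $\nabla_{z_n}F$ equals $\nabla_{z_n}F_n$ times a factor of at least $1$. So $\sum_nD_n^2\le\|\nabla F\|^2$.

Let $n_0$ be the first index with $D_n>D_0q^n$ or $\delta_0F_{n-1}>q^{2n}/2$, and let $n_0=J+1$ if there is none. For $n<n_0$, Lemma 5(2) gives $F_n\le C_2D_n^2+F_{n-1}/2$. Thus $\sum_{n<n_0}F_n\lesssim\|\nabla F\|^2$.

If $n_0\le J$, either of its defining conditions now yields $q^{2n_0}\lesssim\|\nabla F\|^2$. For $n\ge n_0$, Lemma 5(1) gives $F_n\le C_2K(q^{2n}+D_n^2)+F_{n-1}/2$. Summing, we obtain
$$F\lesssim K\|\nabla F\|^2.\tag{8}$$

**Hiding later blocks.** Given $z$ and $s^1,\dots,s^{n-1}$, the offset and the reference string $s^*$ of block $n$ are determined. Suppose that $s^n\ne s^*$. By Lemma 3(3),
$$F(z)>\varepsilon_J:=\tfrac32Kq^{2J},$$
and the next offset exceeds $60K\ge16(Y+2)$ near $z$. By (4), the next block is then $G+R+\chi o\ge30K$, and the same holds inductively for all later blocks. So near $z$, the function $F$ is a fixed multiple of $F_n$ plus a function independent of $s^n,\dots,s^J$. Parts 1 and 2 of Lemma 3 therefore apply to $F$ in this case.

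**The adversary.** Draw the strings independently and uniformly. We simulate the interaction while revealing bits to the server. The *current* block is the first whose string is not fully revealed. Once $K/2$ of its bits have been revealed and counted, the rest are revealed for free.

At a validation call, reveal bits of the current string until the revealed prefix includes the first disagreement with $s^*$ and two further bits. If the prefix reaches length $K/2$, move to the next block and repeat. The revealed bits then determine the answer.

Each visit to a block reveals at most $4$ counted bits in expectation. A newly entered block is completed in the same call with probability at most $2^{3-K/2}\le1/2$. So a call visits at most $3$ blocks, and reveals at most $12$ counted bits, in expectation.

For a group of messages at $z$, send all gradients that are possible when the current string differs from $s^*$. Sort them lexicographically and pad with zeros to length $\ell_0$. If the current block is the last, include the case $s^J=s^*$, as Lemma 3(1) permits. If all strings are revealed, send the true gradient with padding.

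The server's view depends only on its coins and the revealed bits, so the unrevealed bits remain uniform. A group therefore omits the true gradient with probability at most $2^{-K/2}$, and never when $J=1$. Until the first omission, a real adversary can reproduce this simulation by placing the honest message in its sorted position.

By Markov's inequality, all blocks are completed with probability at most $24T/(JK)$. Otherwise the output satisfies $F\le\varepsilon_J$ with probability at most $2^{-K/2}$. With at most $N$ groups, we conclude that
$$\Pr[F(\text{output})\le\varepsilon_J]\le\frac{24T}{JK}+(N+1)2^{-K/2},$$
where $N$ can be replaced by $0$ if $J=1$. Thus, if $J=1$ or $N\le2^{K/4}$, success probability $1/2$ requires $T\ge JK/96$.

**Rescaling.** Let $\tilde F(z)=\frac{\Delta}{F(0)}F(\beta z)$, where $\beta^2=LF(0)/(2C_1\Delta)$. This function is $L$-smooth, has initial gap $\Delta$, and satisfies
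$$\|\nabla\tilde F(z)\|^2=\frac{L\Delta}{2C_1F(0)}\|\nabla F(\beta z)\|^2.$$
By (8), it is $\mu$-PL when $K$ is a sufficiently small constant multiple of $\kappa$, rounded down to an even integer.

For (a), take $J=1$, where $\varepsilon_1>F(0)/2$.

For (b), take the largest $J$ with $\varepsilon_J/F(0)\ge\varepsilon/\Delta$. Then $J\ge1$ and $J\gtrsim\log(\Delta/\varepsilon)$. For small $c$, we also have $2^{c\kappa}\le2^{K/4}$.

For (c), take $J=1$, and let $K$ be a sufficiently small constant multiple of $L\Delta/\varepsilon$, again rounded down to an even integer. Then $\|\nabla\tilde F\|^2\le\varepsilon$ makes $D$ at most a small absolute constant, and Lemma 5(2) gives $F\le\varepsilon_1$.

In each case, the claim follows from $T\ge JK/96$. ∎
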